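# Learning Truncated Gaussians without Paying in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated estimation, draws from an unknown $d$-dimensional Gaussian are observed only when they land in a set $S$. The set is arbitrary, has mass at least $\alpha$, and is accessed through a membership oracle. For constant $\alpha$, it is known that $\tilde O(d^2/\epsilon^2)$ samples recover the Gaussian to total variation distance $\epsilon$. The correct dependence on $\alpha$ has remained open, and existing analyses *multiply* this bound by a function of $\alpha$. We show that the price of truncation is *additive*. Up to a factor polylogarithmic in $1/\alpha$, the minimax sample complexity is $(d^2+\alpha^{-4})/\epsilon^2$, and it is attained in time polynomial in $d$, $1/\alpha$ and $1/\epsilon$. When the covariance is known, the answer is $(d+\alpha^{-2})/\epsilon^2$.

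## 1 Introduction

Truncated estimation is the task of recovering a population from the part of it that survives a filter. It goes back to Galton, Pearson and Fisher. In the high-dimensional formulation of Daskalakis et al. (2018), the population is a Gaussian with unknown mean and covariance. The filter is an arbitrary set $S$ whose Gaussian mass, the *survival mass*, is at least $\alpha$.

The standard solution is stochastic gradient descent on the truncated negative log-likelihood. It has three attractions. It is *convex*, whatever the shape of $S$. It is *black-box*, since it only tests membership in $S$. It is also *simple*: each step compares the moments of a data point with those of a fresh draw from the current truncated model.

Its weakness appears when $\alpha$ is small. A quadratic of unit variance can have variance of order $\alpha^4$ after truncation, so the likelihood can be nearly flat. An analysis by strong convexity charges this worst-case curvature to all $\Theta(d^2)$ parameters, and gives $d^2/(\alpha^4\epsilon^2)$ samples at best.

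A set of mass $\alpha$ can flatten only a few directions, however. Rescaling the gradient in those directions does not immediately help, because it also magnifies the nonlinear effect of errors in all the others. We use a different remedy: ***restart the sampler at a data point and move along a single line, so that the weak directions are measured through derivatives, which do not magnify the other errors.***

We obtain four results.

**1. We locate the directions that truncation can hide.** They are described by a subspace of $\mathbb R^d$ and a subspace of quadratics, each of dimension polylogarithmic in $1/\alpha$.

**2. We construct estimators that see these directions.** They use divided differences among three points on a line and require no regularity of $S$.

**3. We give a polynomial-time algorithm with additive sample complexity.** `SLICE` (Stochastic LIne-Contrast Estimation) uses $\log^{O(1)}(2/\alpha)\cdot O((d^2+\alpha^{-4})/\epsilon^2)$ samples. There is no further burn-in and no assumption on the mean or condition number.

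**4. We prove a matching lower bound.** It holds even when $S$ is known and computation is unlimited. We also settle the case of known covariance.

## 2 Related Work

Daskalakis et al. (2018) obtain $\tilde O(d^2/\epsilon^2)$ samples and polynomial time for constant $\alpha$. They bound the curvature with the anti-concentration inequality of Carbery and Wright (2001). The closest work to ours is that of Karatapanis et al. (2025), who reduce the dependence of the running time and query count on $1/\alpha$ from superpolynomial to polynomial. We take the moment-matched initialization from the first paper. We follow the second in confining the iterates to a sublevel set of the untruncated negative log-likelihood. To our knowledge, no earlier result for arbitrary $S$ gives the optimal exponent of $\alpha$ or separates it from $d$.

Other work restricts the set, often in order to dispense with the oracle (Kontonis et al., 2019; Lee et al., 2024; Kouridakis et al., 2026). In particular, H. Liu et al. (2026) obtain optimal sample complexity for halfspaces. On the Boolean cube, Fotakis et al. (2020) and Chauhan and Panageas (2026) study conditions on $S$ under which product distributions can be learned. The former already query the neighbors of data points.

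Starting a sampler at the data is the idea behind contrastive divergence (Hinton, 2002), and conditioning on all but one direction is the idea behind pseudo-likelihood (Besag, 1975). Our slope contrast resembles score matching for truncated densities (S. Liu et al., 2022). That method uses the distance to the boundary of $S$, which carries no information for general measurable sets.

Our structural lemma uses the level-$k$ inequality (O'Donnell, 2014). Hermite expansions were applied to truncation by Kontonis et al. (2019). The outer loop is stochastic mirror descent (Nemirovski et al., 2009) in the geometry of an exponential family (Raskutti and Mukherjee, 2015).

## 3 Contrasts Anchored at the Data

All proofs are in Appendix A.

### 3.1 Truncated Estimation as (Ill-Conditioned) Moment Matching

Let $N^*$ be a nondegenerate Gaussian on $\mathbb R^d$ and let $S$ be a Borel set with $N^*(S)\ge\alpha$. The learner knows $\alpha$, may query membership in $S$, and receives independent samples from $p^*=N^*(\cdot\mid S)$. It must output a Gaussian within total variation distance $\epsilon$ of $N^*$. Running times are measured in the real-arithmetic model, with Gaussian sampling and eigendecomposition available.

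Let $\mathcal Q$ be the space of polynomials of degree at most two, modulo constants. If $\theta\in\mathcal Q$ has negative definite Hessian, $N_\theta$ denotes the Gaussian with density proportional to $e^{\theta(x)}$. Write $N^*=N_{\theta^*}$, and define
$$\|q\|_\theta^2=\operatorname{Var}_{N_\theta}q,\qquad \Phi(\theta)=\mathrm{KL}(N_\theta\,\|\,N^*).$$
We call affine coordinates in which $N_\theta$ is the standard Gaussian $\gamma$ the *$\theta$-coordinates*. In them, $q=x^\top Mx+b\cdot x$ with $M$ symmetric has $\|q\|_\theta^2=2\|M\|_F^2+|b|^2$. Linear functionals on $\mathcal Q$ carry the dual norm.

Throughout, we set
$$L=\log(1/\alpha)+C_0,\qquad \eta=L^{-20},\qquad r=L^{11}\sqrt d,\qquad g=\alpha L^{-22}.$$
The constants $c,C$, and those hidden by $\lesssim$, are universal and independent of $C_0$. We take $C_0$ to be a sufficiently large universal constant, so a spare factor of $L$ absorbs any of them.

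**Lemma 3.1 (Initialization).** *Let $\hat N$ be the Gaussian with the empirical mean and covariance of $\lceil L^5(d+\alpha^{-2})^2\rceil$ samples, and let*
$$\mathcal K=\{\theta:\mathrm{KL}(\hat N\|N_\theta)\le 2L\}.$$
*With probability at least $0.99$, we have $\theta^*\in\mathcal K$ and $\mathrm{KL}(p^*\|N_\theta)\le 6L$ for every $\theta\in\mathcal K$.* [Proof: A.2]

The set $\mathcal K$ is convex and compact. Call $\theta$ *admissible* if $\mathrm{KL}(p^*\|N_\theta)\le6L$ and $\Phi(\theta)\le L^2$. The first condition implies $N_\theta(S)\ge e^{-6L}$.

From here through Lemma 4.1, fix an admissible $\theta$, work in $\theta$-coordinates, and drop the subscript on the norm. Put
$$\Delta=\theta^*-\theta,\qquad p=\gamma(\cdot\mid S).$$
We say that $\theta$ is *close* if $\mathrm{TV}(p,p^*)\le\eta$, and *far* otherwise. A close $\theta$ can still have $\|\Delta\|$ large.

A *contrast* is a random linear functional $G$ on $\mathcal Q$ computed from one sample $x\sim p^*$. We want $\mathbb E\,G(\Delta)$ to be nearly as large as $\|\Delta\|^2$. The sample complexity will then be about $\mathbb E\|G\|^2/\epsilon^2$.

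### 3.2 Method 1: Resampling the Whole Point

Draw $y\sim p$ by rejection sampling and set
$$G_0(q)=\mathbf 1\{|x|\le r,\ |y|\le r\}\,\big(q(x)-q(y)\big).$$
This is the usual likelihood gradient with a symmetric cutoff.

**Lemma 3.2 (Global Contrast).** *Let $J=\mathbb E\,G_0(\Delta)$. Then $J\ge0$. If $\theta$ is far, then $J\ge\eta^2/2$. If $\theta$ is close, then*
$$\operatorname{Var}_p\Delta\lesssim J+L^2\sqrt\eta\,\|\Delta\|^2.$$
[Proof: A.3]

So $G_0$ misses only errors that have small variance under $p$. We can find those directions without data, because we can sample from $p$. Let $\widehat{\operatorname{Var}}$ be the empirical variance form on $\mathcal Q$ computed from draws of $p$. Call it *accurate* if $|\widehat{\operatorname{Var}}\,q-\operatorname{Var}_pq|\le\eta\|q\|^2$ for all $q$. We use it to define three subspaces.

- Restrict $\widehat{\operatorname{Var}}$ to linear functions. Let $U\subseteq\mathbb R^d$ be the span of the eigenvectors with eigenvalue at most $0.9$.
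- Let $\mathcal Q_\perp\subseteq\mathcal Q$ consist of the quadratics that depend only on the projection of $x$ onto $U^\perp$.
- Restrict $\widehat{\operatorname{Var}}$ to $\mathcal Q_\perp$. Let $V$ be the span of the eigenvectors with eigenvalue at most $L^{-2}$.

Let $\Pi$ be the orthogonal projection of $\mathcal Q$ onto $V$. Write $v_U$ for the projection of a vector $v$ onto $U$, and $q_U$ for the component of a quadratic $q$ orthogonal to $\mathcal Q_\perp$.

**Lemma 3.3 (Few Hidden Directions).** *If $\widehat{\operatorname{Var}}$ is accurate, then:*

*(a) $\dim U\lesssim L$ and $\dim V\lesssim L^6$.*

*(b) Every affine function $a(x)=v\cdot x+a_0$ satisfies $\|a\|_{L^2(\gamma)}^2\lesssim L\,\mathbb E_pa^2+L^2|v_U|^2$.*

*(c) Every $q\in\mathcal Q$ satisfies $\|q-\Pi q\|^2\lesssim L^2\operatorname{Var}_pq+L^4\|q_U\|^2+L^2\eta\|q\|^2$.*

[Proof: A.4]

For example, a thin slab puts its normal vector in $U$. A thin spherical shell in high dimension puts approximately $|x|^2$ in $V$.

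### 3.3 Method 2: Resampling along a Line

Given the sample $x$ and a unit vector $u$, write $x=z+t_1u$ with $z\perp u$. Draw $\lceil e^{7L}\rceil$ independent standard normal numbers $t$, and let $t_2,t_3$ be the first two for which $z+tu\in S$. Set $w=1$ if both exist and
$$|z|\le r,\qquad \max_i|t_i|\le L,\qquad \min_{i\ne j}|t_i-t_j|\ge g.$$
Otherwise set $w=0$.

Let $q[t_1,t_2]$ and $q[t_1,t_2,t_3]$ be the divided differences of $t\mapsto q(z+tu)$. The *slope* and *curvature* contrasts are
$$R_u(q)=\frac{2w\,q[t_1,t_2]}{t_1-t_2},\qquad H_u(q)=\frac{3w\,q[t_1,t_2,t_3]}{(t_1-t_2)(t_1-t_3)}.$$
Both are zero when $w=0$. Note that $q[t_1,t_2,t_3]=\frac12\partial_u^2q$ is a constant.

The denominators make these contrasts large. In expectation, however, they combine into divided differences of the likelihood ratio, which is a smooth function. Consequently the bounds on the means below contain no power of $1/g$.

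**Lemma 3.4 (Line Contrasts).** *For each $u$ there is a positive semidefinite symmetric bilinear form $\mathcal B_u$ on $\mathcal Q$ such that $\mathbb E\,R_u(q)=\mathcal B_u(\Delta,q)$ and the following hold.*

*(a) For the coordinate directions $e_1,\dots,e_d$ and every $q$,*
$$\sum_j\mathcal B_{e_j}(q,q)\lesssim L^2\|q\|^2,\qquad \sum_j\mathbb E\,R_{e_j}(q)^2\lesssim L^2\|q\|^2/g^2.$$

*(b) The quantity $A_u=\mathbb E\,(L^3R_u+H_u)(\Delta)$ satisfies $A_u\ge\mathcal B_u(\Delta,\Delta)\ge0$.*

*(c) If $\theta$ is close, then $(\partial_u^2\Delta)^2\lesssim A_u$ and*
$$\mathbb E_p(\partial_u\Delta)^2\lesssim\mathcal B_u(\Delta,\Delta)+L\sqrt\eta\,\|\partial_u\Delta\|^2_{L^2(\gamma)}.$$

[Proof: A.5]

## 4 Combining the Two Methods

The global contrast has low variance but misses some directions. The line contrasts see those directions but are too noisy to use everywhere. We therefore apply them only on $U$ and $V$.

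Let $(u_i)$ be an orthonormal basis of $U$, and let $\mathcal U=\{u_i\}\cup\{(u_i+u_j)/\sqrt2:i<j\}$. Draw $j$ uniformly from $\{1,\dots,d\}$ and define
$$G(q)=L^{47}G_0(q)+L^{10}\sum_{u\in\mathcal U}(L^3R_u+H_u)(q)+d\,R_{e_j}(\Pi q).\tag{1}$$
All terms use the same sample $x$. Up to powers of $L$, their roles and costs are as follows.

| Part of the error | Contrast | Second moment |
|---|---|---|
| Visible under $p$ | $G_0$ | $d^2$ |
| Slopes along $U$ | $R_u$ | $d/\alpha^2$ |
| Curvature within $U$ | $H_u$ | $1/\alpha^4$ |
| The subspace $V$ | $d\,R_{e_j}\circ\Pi$ | $d/\alpha^2$ |

**Lemma 4.1 (Combined Contrast).** *Let $\sigma=L^{70}(d+\alpha^{-2})$. If $\theta$ is admissible and $\widehat{\operatorname{Var}}$ is accurate, then*
$$\mathbb E\,G(\Delta)\ge L^{-2}\|\Delta\|^2,\qquad \mathbb E\|G\|^2\le\sigma^2,\qquad \|G\|\le\sigma^2\ \text{ always}.$$
[Proof: A.6]

> **Algorithm 1: `SLICE` (Stochastic LIne-Contrast Estimation)**
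>
> **Input:** Samples from $p^*$, a membership oracle for $S$, and $\alpha,\epsilon$.
> **Output:** A Gaussian.
>
> 1. Compute $\hat N$ and $\mathcal K$ as in Lemma 3.1, and let $N_{\theta_1}=\hat N$.
> 2. Set $k_0=12L^{10}\sigma^2$ and $T=\lceil200L(k_0+1)/\epsilon^2\rceil$.
> 3. For $k=1,\dots,T$:
>    - Compute $U$ and $V$ from draws of $N_{\theta_k}(\cdot\mid S)$.
>    - Take one fresh sample and form $G$ by (1) in $\theta_k$-coordinates.
>    - With $\beta_k=2L^5/(k+k_0)$, set $\theta_{k+1}=\arg\min_{\theta\in\mathcal K}\{\mathrm{KL}(N_{\theta_k}\|N_\theta)-\beta_kG(\theta)\}$.
> 4. Return $N_{\theta_{T+1}}$.

**Theorem 4.2 (`SLICE` Upper Bound).** *For all $d\ge1$ and $\alpha,\epsilon\in(0,1]$, `SLICE` returns a Gaussian within total variation distance $\epsilon$ of $N^*$ with probability at least $0.9$. It uses*
$$O\!\left(\log^{O(1)}(2/\alpha)\cdot\frac{d^2+\alpha^{-4}}{\epsilon^2}\right)$$
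*samples, and $\operatorname{poly}(d,1/\alpha,1/\epsilon)$ time and membership queries.* [Proof: A.7]

Both terms are necessary.

**Theorem 4.3 (Lower Bound).** *There is $\epsilon_0>0$ such that the following holds for all $d\ge1$, $\alpha\in(0,1]$ and $\epsilon\le\epsilon_0$. Any estimator that achieves error $\epsilon$ with probability $0.9$ on every instance needs $\Omega((d^2+\alpha^{-4})/\epsilon^2)$ samples, even if it knows $S$.* [Proof: A.8]

Thus truncation costs only logarithmic factors in samples as long as $\alpha\ge d^{-1/2}$. The same threshold governs estimation of the mean.

**Theorem 4.4 (Known Covariance).** *If the covariance of $N^*$ is known, Theorems 4.2 and 4.3 hold with $d+\alpha^{-2}$ in place of $d^2+\alpha^{-4}$, using a simplified version of `SLICE`.* [Proof: A.9]

## 5 Discussion

We have determined the sample complexity of learning a Gaussian under arbitrary oracle truncation, up to a factor that depends only on $\log(1/\alpha)$. Our exponent on that logarithm is large, about 150, and we have not tried to reduce it. The algorithm as stated establishes a rate and is not tuned for practice.

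The optimal number of membership queries remains open. Our bound is polynomial, but the algorithm recomputes $U$ and $V$ in every round and samples each line by plain rejection.

Another question concerns exponential families whose sufficient statistics have degree $j>2$. The answers for degrees one and two suggest the rate $(d+\alpha^{-2})^j/\epsilon^2$, with $j+1$ points on each line. We have not proved this.

## A Proofs

### A.1 Gaussian Estimates

For a distribution $\nu$, let $N[\nu]$ be the Gaussian with the same mean and covariance. Log-ratios of Gaussian densities are quadratic, so every Gaussian $N$ satisfies
$$\mathrm{KL}(\nu\|N)=\mathrm{KL}(\nu\|N[\nu])+\mathrm{KL}(N[\nu]\|N).\tag{2}$$

**Lemma A.1.**

*(a) Let $\kappa=\mathrm{KL}(N_\theta\|N_{\theta'})$ and $\rho=\|\theta'-\theta\|_\theta$. Then*
$$\min(\kappa,1/16)\le\rho^2\le8\kappa^2+4\kappa,$$
*and hence $\rho\le3\kappa+2\sqrt\kappa$. In $\theta$-coordinates, the precision matrix of $N_{\theta'}$ is at most $(4\kappa+2)I$.*

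*(b) If $\mathrm{KL}(\nu\|\gamma)\le\kappa$, the mean $m$ and covariance $\Sigma$ of $\nu$ satisfy $|m|^2\le2\kappa$ and $\Sigma\preceq(4\kappa+2)I$. At most $C\kappa$ eigenvalues of $\Sigma$ are $0.95$ or less.*

*(c) If $p=\gamma(\cdot\mid S)$ with $\gamma(S)\ge e^{-6L}$, then every polynomial $f$ of degree $j\le4$ satisfies $\|f\|_{L^4(p)}\lesssim L^{j/2}\|f\|_{L^2(\gamma)}$.*

*Proof.* The function $h(\lambda)=\lambda-1-\log\lambda$ satisfies $h(\lambda)\ge\lambda/2-1$ and
$$\frac{(\lambda-1)^2}{2\max(1,\lambda)}\le h(\lambda)\le\frac{(\lambda-1)^2}{2\min(1,\lambda)}.$$

(a) In $\theta$-coordinates, let $N_{\theta'}$ have mean $m$ and precision matrix $P$, with eigenvalues $\lambda_i$. Then
$$\kappa=\tfrac12\sum_ih(\lambda_i)+\tfrac12m^\top Pm,\qquad \rho^2=\tfrac12\sum_i(\lambda_i-1)^2+|Pm|^2.$$
It follows that $\lambda_i\le4\kappa+2$ and $\rho^2\le2(4\kappa+2)\kappa$. If $\rho\le1/4$, then every $\lambda_i\ge1/2$, which gives $\kappa\le\rho^2$.

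(b) By (2), the eigenvalues $\lambda_i$ of $\Sigma$ satisfy $\frac12|m|^2+\frac12\sum_ih(\lambda_i)\le\kappa$. All three claims follow.

(c) Gaussian hypercontractivity (see O'Donnell, 2014) states that $\|f\|_{L^s(\gamma)}\le(s-1)^{j/2}\|f\|_{L^2(\gamma)}$ for $s\ge2$. Take $s=6L$ and use $\|f\|_{L^4(p)}\le\|f\|_{L^s(p)}\le e\|f\|_{L^s(\gamma)}$. ∎

For an admissible $\theta$, parts (a) and (b) give
$$\|\Delta\|\le3L^2,\qquad \mathbb E_p\,xx^\top\preceq CL\,I,\qquad \mathbb E_{p^*}xx^\top\preceq CL\,I.\tag{3}$$
By Markov's inequality, both $p$ and $p^*$ therefore give mass at most $\eta/4$ to $\{|x|>r\}$.

### A.2 Proof of Lemma 3.1

Work in $\theta^*$-coordinates. Let $m,\Sigma$ be the mean and covariance of $p^*$, and let $N_0=N[p^*]$. We have $\mathrm{KL}(p^*\|\gamma)\le L$.

Every one-dimensional marginal of $p^*$ has density at most $1/(\alpha\sqrt{2\pi})$. A density bounded by $K$ has variance at least $1/(12K^2)$, so $\Sigma\succeq(\alpha^2/2)I$. Put $f(x)=|\Sigma^{-1/2}(x-m)|^2$. Lemma A.1(b) gives
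$$\mathbb E_\gamma f=\operatorname{tr}\Sigma^{-1}+m^\top\Sigma^{-1}m\lesssim d+L\alpha^{-2}.$$
Since $f$ is a sum of squares of affine functions, $\|f\|_{L^2(\gamma)}\le\sqrt3\,\mathbb E_\gamma f$. Lemma A.1(c) then gives $\mathbb E_{p^*}f^2\lesssim L^4(d+\alpha^{-2})^2$.

The functional $q\mapsto q(x)-\mathbb E_{N_0}q$ has mean zero under $p^*$. In the geometry of $N_0$, its squared dual norm is $(f(x)^2+d)/2$. Its empirical average is $\mathbb E_{\hat N}-\mathbb E_{N_0}$, which therefore has expected squared norm at most $C/L$. With probability at least $0.99$, its norm is at most $1/10$.

On this event $\hat N$ is nondegenerate and $\mathrm{KL}(\hat N\|N_0)\le1$. For any Gaussian $N$, write $\kappa=\mathrm{KL}(N_0\|N)$. Then
$$\mathrm{KL}(\hat N\|N)-\kappa=\mathrm{KL}(\hat N\|N_0)+(\mathbb E_{\hat N}-\mathbb E_{N_0})\log\frac{dN_0}{dN}.$$
By Lemma A.1(a), the right side is at most $\kappa/2+2$ in absolute value.

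Identity (2) gives $\mathrm{KL}(N_0\|N^*)\le L$ and $\mathrm{KL}(p^*\|N_0)\le L$. The first bound implies $\mathrm{KL}(\hat N\|N^*)\le2L$, so $\theta^*\in\mathcal K$. For $N=N_\theta$ with $\theta\in\mathcal K$, we get $\kappa\le4L+4\le5L$. Applying (2) again gives $\mathrm{KL}(p^*\|N_\theta)\le6L$. ∎

### A.3 Proof of Lemma 3.2

Choose the additive constant in $\Delta$ so that $F=e^\Delta$ equals $dp^*/dp$ on $S$. Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for the experiment in which $x$ is drawn from $p$ instead of $p^*$. Then $\mathbb E[\,\cdot\,]=\bar{\mathbb E}[F(x)\,\cdot\,]$. We keep this notation in A.5.

Let $B$ be the ball of radius $r$, and let $p_B,p_B^*$ be the two laws conditioned on $B$. Their log-ratio is $\Delta$ plus a constant, so
$$J=p(B)\,p^*(B)\,\big[\mathrm{KL}(p^*_B\|p_B)+\mathrm{KL}(p_B\|p_B^*)\big]\ge0.$$
If $\theta$ is far, then $\mathrm{TV}(p_B,p_B^*)\ge\eta/2$. Pinsker's inequality gives $J\ge\eta^2/2$.

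Suppose $\theta$ is close, so that $p(F<1/2)\le2\eta$. Let $\mathcal G$ be the event that $x,y\in B$ and $F(x),F(y)\ge1/2$. Then $\bar{\mathbb P}(\mathcal G^c)\lesssim\eta$. Exchanging $x$ and $y$ gives
$$J=\tfrac12\bar{\mathbb E}\big[\mathbf 1_{x,y\in B}(F(x)-F(y))(\Delta(x)-\Delta(y))\big]\ge\tfrac14\bar{\mathbb E}\big[\mathbf 1_{\mathcal G}(\Delta(x)-\Delta(y))^2\big].$$
Without the indicator, the last expectation equals $2\operatorname{Var}_p\Delta$. By Cauchy–Schwarz and Lemma A.1(c), the event $\mathcal G^c$ contributes at most $CL^2\sqrt\eta\,\|\Delta\|^2$ to it. ∎

### A.4 Proof of Lemma 3.3

Let $m=\mathbb E_px$. Since $\mathrm{KL}(p\|\gamma)\le6L$, we have $|m|^2\lesssim L$.

**Part (a).** For $v\in U$ we have $\operatorname{Var}_p(v\cdot x)\le0.95|v|^2$. Lemma A.1(b) and the Courant–Fischer theorem give $\dim U\lesssim L$. Accuracy also gives
$$\operatorname{Var}_p(v\cdot x)\ge\tfrac34|v|^2\qquad\text{for }v\perp U.\tag{4}$$

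Represent each $q\in\mathcal Q$ with $\mathbb E_\gamma q=0$. Let $\mathrm{He}_a$ be the monic Hermite polynomial with multi-index $a$. Define the bilinear Wick product by $\mathrm{He}_a\diamond\mathrm{He}_{a'}=\mathrm{He}_{a+a'}$. For $q=x^\top Mx-\operatorname{tr}M+b\cdot x$, the Hermite product formula reads
$$q^2=q\diamond q+|\nabla q|^2-2\|M\|_F^2.$$
Define $\Gamma(q,q')=\mathbb E_p[q\diamond q']-\mathbb E_pq\,\mathbb E_pq'$.

If $q\in\mathcal Q_\perp$, the rows of $M$ lie in $U^\perp$. So (4) gives $\mathbb E_p|\nabla q|^2\ge3\|M\|_F^2+|2Mm+b|^2$, and therefore
$$\operatorname{Var}_pq\ge\|M\|_F^2+|2Mm+b|^2+\Gamma(q,q)\ge\frac cL\|q\|^2+\Gamma(q,q).\tag{5}$$
The last step uses $|b|^2\le2|2Mm+b|^2+8|m|^2\|M\|_F^2$.

Next we bound the Hilbert–Schmidt norm of $\Gamma$. Let $h_a=\mathrm{He}_a/\sqrt{a!}$, and for $j\le4$ put $f=\sum_{|a|\le j}(\mathbb E_ph_a)h_a$. Lemma A.1(c) gives $\|f\|_{L^2(\gamma)}^2=\mathbb E_pf\lesssim L^{j/2}\|f\|_{L^2(\gamma)}$. Hence
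$$\sum_{|a|\le j}(\mathbb E_ph_a)^2\lesssim L^j.$$
The $h_a$ with $|a|\in\{1,2\}$ form an orthonormal basis of $\mathcal Q$. For two of them, $h_a\diamond h_{a'}$ equals $h_{a+a'}$ times a factor of at most $\sqrt6$. Each multi-index arises from at most 16 such pairs. Using $j=4$ for the first term of $\Gamma$ and $j=2$ for the second gives $\|\Gamma\|_{\mathrm{HS}}^2\lesssim L^4$.

A unit vector $q\in V$ has $\operatorname{Var}_pq\le L^{-2}+\eta$, so (5) forces $\Gamma(q,q)\le-c/(2L)$. Summing squares over an orthonormal basis of $V$ gives $\dim V\lesssim L^6$.

**Part (b).** Put $v_\perp=v-v_U$. By (4) and (3),
$$\tfrac34|v_\perp|^2+(v_\perp\cdot m+a_0)^2\le\mathbb E_p(v_\perp\cdot x+a_0)^2\le2\,\mathbb E_pa^2+CL|v_U|^2.$$
The left side is at least $c(|v_\perp|^2+a_0^2)/L$. The claim follows since $\|a\|^2_{L^2(\gamma)}=|v_\perp|^2+|v_U|^2+a_0^2$.

**Part (c).** Put $q_\perp=q-q_U$. By the definition of $V$,
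$$\|q-\Pi q\|^2=\|q_U\|^2+\|q_\perp-\Pi q_\perp\|^2\le\|q_U\|^2+L^2\big(\operatorname{Var}_pq_\perp+\eta\|q\|^2\big).$$
Finally, Lemma A.1(c) gives $\operatorname{Var}_pq_\perp\le2\operatorname{Var}_pq+CL^2\|q_U\|^2$. ∎

### A.5 Proof of Lemma 3.4

Call the draw *successful* if $t_2$ and $t_3$ exist. Under $\bar{\mathbb P}$, given $z$ and success, $t_1,t_2,t_3$ are independent and identically distributed. The weight $w$ is symmetric in them.

Let $\Delta_i$ and $F_i$ be the values of $\Delta$ and $F$ at $z+t_iu$. Put $s_{ij}=\Delta[t_i,t_j]$, and let
$$\lambda_{ij}=\exp[\Delta_i,\Delta_j]=\int_0^1e^{s\Delta_i+(1-s)\Delta_j}\,ds$$
be the divided difference of the exponential function. Then $F[t_i,t_j]=\lambda_{ij}s_{ij}$, and
$$\min(F_i,F_j)\le\lambda_{ij}\le(F_i+F_j)/2.$$

Exchanging $t_1$ and $t_2$ gives
$$\mathbb E\,R_u(q)=\bar{\mathbb E}\Big[\frac{2wF_1\,q[t_1,t_2]}{t_1-t_2}\Big]=\bar{\mathbb E}\big[w\,F[t_1,t_2]\,q[t_1,t_2]\big]=\mathcal B_u(\Delta,q),$$
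where we define $\mathcal B_u(q,q')=\bar{\mathbb E}\big[w\lambda_{12}\,q[t_1,t_2]\,q'[t_1,t_2]\big]$.

**Part (a).** The upper bound on $\lambda_{12}$ and symmetry give $\mathcal B_u(q,q)\le\mathbb E[w\,q[t_1,t_2]^2]$. Also $\mathbb E\,R_u(q)^2\le4g^{-2}\,\mathbb E[w\,q[t_1,t_2]^2]$.

For $q=x^\top Mx+b\cdot x$ we have $q[t_1,t_2]=\partial_uq(x)+(t_2-t_1)\,u^\top Mu$. Summing over $u=e_1,\dots,e_d$ and using (3),
$$\sum_u\mathbb E[w\,q[t_1,t_2]^2]\le2\,\mathbb E_{p^*}|\nabla q|^2+8L^2\|M\|_F^2\lesssim L^2\|q\|^2.$$

**Part (b).** Put $a=\frac12\partial_u^2\Delta$. By (3), $|a|\le3L^2$. Since $F[t_1,t_2,t_3]=\sum_iF_i/\prod_{j\ne i}(t_i-t_j)$, symmetry gives
$$\mathbb E\,H_u(\Delta)=a\,\bar{\mathbb E}\big[w\,F[t_1,t_2,t_3]\big].$$

We bound the integrand pointwise. Relabel the points so that $\Delta_3$ is largest. At the three points, Newton's interpolation formula for the exponential gives
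$$F=F_1+\lambda_{12}(\Delta-\Delta_1)+\exp[\Delta_1,\Delta_2,\Delta_3]\,(\Delta-\Delta_1)(\Delta-\Delta_2).$$
The last product vanishes at $t_1$ and $t_2$. Taking second divided differences in $t$ therefore yields
$$F[t_1,t_2,t_3]=\lambda_{12}\,a+\exp[\Delta_1,\Delta_2,\Delta_3]\,s_{13}s_{23}.$$
By the Hermite–Genocchi formula,
$$\exp[\Delta_1,\Delta_2,\Delta_3]=\iint_{s,s'\ge0,\ s+s'\le1}e^{s\Delta_1+s'\Delta_2+(1-s-s')\Delta_3}\,ds\,ds'.$$
Replacing either $\Delta_1$ or $\Delta_2$ by $\Delta_3$ increases this integral, so it is at most $\min(\lambda_{13},\lambda_{23})$. We obtain an inequality that does not depend on the labeling:
$$a\,F[t_1,t_2,t_3]\ge a^2\min_iF_i-\frac{|a|}2\sum_{i<j}\lambda_{ij}s_{ij}^2.$$
Multiply by $w$ and take expectations. Each of the three pairs contributes $\mathcal B_u(\Delta,\Delta)$. Since $L^3-\frac32|a|\ge1$,
$$A_u\ge\mathcal B_u(\Delta,\Delta)+a^2\,\bar{\mathbb E}\big[w\min_iF_i\big].\tag{6}$$

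**Part (c).** Let $\mathcal G$ be the event that $w=1$ and $\min_iF_i\ge1/2$. We claim that $\bar{\mathbb P}(\mathcal G^c)\lesssim\eta$ when $\theta$ is close. There are four ways to fail.

1. *The draw is unsuccessful.* Let $\omega(z)$ be the conditional $\gamma$-mass of $S$ on the line through $z$. Under $p$, the point $z$ has density $\omega(z)/\gamma(S)$ relative to its Gaussian law. The expected number of draws needed for two hits is thus $\bar{\mathbb E}[2/\omega(z)]\le2e^{6L}$. By Markov's inequality, failure has probability at most $2e^{-L}\le\eta$.

2. *A point is too large.* We have $\bar{\mathbb P}(|z|>r)\le\eta/4$ and $p(|u\cdot x|>L)\le2e^{6L-L^2/2}\le\eta$. Exchangeability extends the second bound to $t_2$ and $t_3$.

3. *Some $F_i<1/2$.* This has probability at most $3\,p(F<1/2)\le6\eta$.

4. *Two points are within $g$ of each other.* First let $x\sim p^*$. Let $\omega^*(z)$ be the conditional $N^*$-mass of $S$ on the line. As in the first case, $\mathbb E[1/\omega^*(z)]\le1/\alpha$. By Lemma A.1(a), the conditional precision of $N^*$ along the line is at most $5L^2$. So, given $z$, the variable $t_1$ has density at most $L/\omega^*(z)$, and it is independent of the other draws. Hence
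$$\mathbb P(\text{success},\ |t_1-t_2|<g)\le2gL/\alpha\le\eta.$$
Passing from $\mathbb P$ to $\bar{\mathbb P}$ adds at most $\mathrm{TV}(p,p^*)\le\eta$. Exchangeability covers the other two pairs.

This proves the claim. In particular $\bar{\mathbb E}[w\min_iF_i]\ge1/4$, so (6) gives $a^2\le4A_u$.

Because $\Delta$ is quadratic, $\partial_u\Delta(x)=s_{12}+s_{13}-s_{23}$. The event $\mathcal G$ is symmetric and $\lambda_{12}\ge1/2$ on it, so
$$\bar{\mathbb E}\big[\mathbf 1_{\mathcal G}(\partial_u\Delta(x))^2\big]\le9\,\bar{\mathbb E}[\mathbf 1_{\mathcal G}s_{12}^2]\le18\,\mathcal B_u(\Delta,\Delta).$$
By Cauchy–Schwarz and Lemma A.1(c), the event $\mathcal G^c$ contributes at most $CL\sqrt\eta\,\|\partial_u\Delta\|_{L^2(\gamma)}^2$ to $\mathbb E_p(\partial_u\Delta)^2$. ∎

### A.6 Proof of Lemma 4.1

Put $A=\sum_{u\in\mathcal U}A_u$ and $\mathcal B=\sum_j\mathcal B_{e_j}$. Then $J,A\ge0$ and
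$$\mathbb E\,G(\Delta)=L^{47}J+L^{10}A+\mathcal B(\Delta,\Pi\Delta).\tag{7}$$

**The far case.** By Lemma 3.2, the first term is at least $L^7/2$. By Lemma 3.4(a) and (3), the last term is at least $-CL^6$. The sum exceeds $9L^4\ge\|\Delta\|^2$.

**The close case.** Write $\Delta=x^\top Mx+b\cdot x$, and split $M$ into blocks along $U$ and $U^\perp$. Define
$$\delta=\|\Delta\|^2,\qquad X=\|\Delta_U\|^2=2\|M_{UU}\|_F^2+4\|M_{U\perp}\|_F^2+|b_U|^2,\qquad Y=\|\Delta-\Pi\Delta\|^2.$$
Note that $X\le Y$. Since $\|\partial_u\Delta\|_{L^2(\gamma)}^2=4|Mu|^2+(b\cdot u)^2$, we also have
$$X\le\sum_i\|\partial_{u_i}\Delta\|^2_{L^2(\gamma)}\le2\delta,\qquad \delta\le\sum_j\|\partial_{e_j}\Delta\|^2_{L^2(\gamma)}\le2\delta.$$

*Step 1: the lines in $U$ control $X$.* For $u=(u_i+u_j)/\sqrt2$,
$$u_i^\top Mu_j=u^\top Mu-\tfrac12\big(u_i^\top Mu_i+u_j^\top Mu_j\big).$$
Lemma 3.4(c) and $\dim U\lesssim L$ therefore give $\|M_{UU}\|_F^2\lesssim LA$. Apply Lemma 3.3(b) to each $\partial_{u_i}\Delta$, and then use Lemma 3.4(b,c):
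$$X\lesssim L\sum_i\mathbb E_p(\partial_{u_i}\Delta)^2+L^2\|M_{UU}\|_F^2\lesssim L^3A+L^2\sqrt\eta\,\delta.$$

*Step 2: adding the global contrast controls $Y$.* By Lemma 3.3(c), Lemma 3.2 and Step 1,
$$Y\lesssim L^2J+L^7A+L^6\sqrt\eta\,\delta.\tag{8}$$

*Step 3: the coordinate lines control the rest.* Apply Lemma 3.3(b) to each $\partial_{e_j}\Delta$, noting that $\sum_j|(2Me_j)_U|^2\le2X$. With Lemma 3.4(c), this gives
$$\delta\lesssim L\,\mathcal B(\Delta,\Delta)+L^2\sqrt\eta\,\delta+L^2Y.$$
The middle term can be absorbed on the left, so $\mathcal B(\Delta,\Delta)\ge c\delta/L-CLY$. Since $\mathcal B$ is positive semidefinite, Lemma 3.4(a) now gives
$$\mathcal B(\Delta,\Pi\Delta)\ge\tfrac12\mathcal B(\Delta,\Delta)-\tfrac12\mathcal B(\Delta-\Pi\Delta,\Delta-\Pi\Delta)\ge c\delta/L-CL^2Y.$$
By (8) and $\sqrt\eta=L^{-10}$, the right side is at least
$$c\delta/L-C\big(L^4J+L^9A+L^{-2}\delta\big).$$
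Substituting into (7) proves $\mathbb E\,G(\Delta)\ge L^{-2}\delta$.

**Norm bounds.** The quantity $q[t_1,t_2]$ equals $\partial_uq$ at the midpoint of the two points. When $w=1$, this midpoint has norm at most $2r$. Hence
$$\|G_0\|\lesssim r^2,\qquad \|R_u\|\lesssim r/g,\qquad \|H_u\|\lesssim g^{-2}.$$
We have $|\mathcal U|\lesssim L^2$ and $\sqrt d/\alpha\le d+\alpha^{-2}$. So the first two terms of (1) together have norm at most $CL^{69}(d+\alpha^{-2})$.

The last term of (1) always has norm at most $Cdr/g\lesssim L^{33}(d+\alpha^{-2})^2$. For its second moment, sum over an orthonormal basis $(v)$ of $V$ and use Lemma 3.4(a):
$$\mathbb E\|d\,R_{e_j}\circ\Pi\|^2=d\sum_v\sum_{i=1}^d\mathbb E\,R_{e_i}(v)^2\lesssim\frac{dL^8}{g^2}=\frac{L^{52}d}{\alpha^2}.$$
Both norm bounds follow. ∎

### A.7 Proof of Theorem 4.2

Condition on the event of Lemma 3.1. Write $\Phi_k=\Phi(\theta_k)$, so that $\Phi_1\le2L$.

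**One step.** Suppose $\theta_k$ is admissible and $\widehat{\operatorname{Var}}$ is accurate in round $k$. The map $(\theta',\theta)\mapsto\mathrm{KL}(N_\theta\|N_{\theta'})$ is the Bregman divergence of the log-partition function. Put $\kappa=\mathrm{KL}(N_{\theta_k}\|N_{\theta_{k+1}})$. Since $\theta^*\in\mathcal K$, first-order optimality of $\theta_{k+1}$ gives
$$\Phi_{k+1}\le\Phi_k-\beta_kG(\theta^*-\theta_k)+\beta_kG(\theta_{k+1}-\theta_k)-\kappa.$$
Let $s=\beta_k\|G\|$. By Lemma 4.1, $s\le\beta_k\sigma^2\le1/6$. By Lemma A.1(a), the last two terms sum to at most
$$s(3\kappa+2\sqrt\kappa)-\kappa\le2s\sqrt\kappa-\kappa/2\le2s^2.$$
The same lemma and $\Phi_k\le L^2$ give $\|\theta^*-\theta_k\|_{\theta_k}^2\ge\Phi_k/(16L^2)$. We allow a further error of $\beta_k^2\sigma^2$ for solving the step numerically. Lemma 4.1 then gives, conditionally on the past and on $\widehat{\operatorname{Var}}$,
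$$\mathbb E\,\Phi_{k+1}\le(1-\beta_kL^{-5})\Phi_k+3\beta_k^2\sigma^2=\Big(1-\frac2{k+k_0}\Big)\Phi_k+\frac{k_0}{(k+k_0)^2}.\tag{9}$$

**All steps.** Call round $k$ *bad* if $\Phi_k>L^2$ or its variance estimate is inaccurate. Every iterate lies in $\mathcal K$, so (9) applies in each round that is not bad. Let $Z_k=\Phi_k$ if no earlier round was bad, and let $Z_k=0$ otherwise. Then $Z_k$ satisfies (9) in every round.

It follows that $Z_k+\sum_{i\ge k}k_0/(i+k_0)^2$ is a nonnegative supermartingale that starts at no more than $2L+1$. By the maximal inequality, the probability that some $Z_k$ exceeds $L^2$ is at most $(2L+1)/L^2\le0.01$.

By Lemma A.1(c) and Chebyshev's inequality, $\operatorname{poly}(d,L,T)$ model draws make each variance estimate accurate with probability at least $1-1/(100T)$. So a bad round occurs with probability at most $0.02$.

Induction on (9) gives
$$\mathbb E Z_k\le\frac{2L(k_0+1)}{k+k_0}.$$
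By the choice of $T$, we have $Z_{T+1}\le\epsilon^2$ with probability at least $0.99$. If also no round is bad, Pinsker's inequality gives $\mathrm{TV}(N_{\theta_{T+1}},N^*)\le\epsilon$. The total number of samples is $O(L^{151}(d+\alpha^{-2})^2/\epsilon^2)$.

**Running time.** Each draw from a truncated model takes at most $e^{6L}$ queries in expectation. Each line takes $\lceil e^{7L}\rceil$ queries. Both numbers are polynomial in $1/\alpha$.

It remains to implement the update. Let $\mathbf m(N)$ be the vector of first and second moments of $N$. The Lagrange conditions give
$$\mathbf m(N_{\theta_{k+1}})=\tau\big(\mathbf m(N_{\theta_k})+\beta_kG\big)+(1-\tau)\,\mathbf m(\hat N),$$
where $1/\tau-1$ is the multiplier and $\tau\in(0,1]$ is the largest feasible value. The vector in parentheses is the moment vector of a Gaussian, because $\beta_k\|G\|\le1/6$. The constraint function is monotone in the multiplier, so $\tau$ can be found by bisection. In the coordinates of $\hat N$, the vector in parentheses has norm at most $\operatorname{poly}(d)e^{O(L)}$, so $\tau$ is at least inverse polynomial.

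The function $\Phi$ is convex in the moment vector and is at most $2L$ at $\hat N$. Underestimating $\tau$ by a factor $1-\xi$ therefore preserves feasibility and increases $\Phi$ by at most $2L\xi$. Taking $\xi=\beta_k^2\sigma^2/(2L)$ meets the allowance in (9).

Finally, abort the run if it exceeds 100 times our polynomial bound on the expected cost before the first bad round. This adds at most $0.01$ to the failure probability, for a total of at most $0.05$. ∎

### A.8 Proof of Theorem 4.3

We use Theorem 1.1 of Devroye et al. (2018). If $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$, then
$$\mathrm{TV}\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\}.$$

**The term $\alpha^{-4}$.** Let $N'$ agree with $\gamma$, except that its first coordinate has precision $1+300\epsilon$. Then $\mathrm{TV}(\gamma,N')\ge3\epsilon$, so a successful estimator distinguishes the two.

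For $\alpha\le1/4$, take $S=\{|x_1|\le2\alpha\}$. This set has mass at least $\alpha$ under both Gaussians. On $S$, their log-ratio varies by at most $600\epsilon\alpha^2$. By Hoeffding's lemma, the KL divergence between the truncated laws is $O(\epsilon^2\alpha^4)$. Pinsker's inequality shows that $\Omega(\alpha^{-4}/\epsilon^2)$ samples are needed.

For $\alpha>1/4$, the same pair with $S=\mathbb R^d$ has divergence $O(\epsilon^2)$, which gives the same bound.

**The term $d^2$.** The previous bound covers bounded $d$, so assume $d$ is large. Take $S=\mathbb R^d$. By the Gilbert–Varshamov bound, there are $e^{\Omega(d^2)}$ symmetric matrices $W$, with zero diagonal and other entries $\pm1$, any two of which differ in at least a quarter of their off-diagonal entries.

Consider the centered Gaussians with precision matrices $I+(K\epsilon/d)W$. Choose the constant $K$ large and then $\epsilon_0$ small. These Gaussians are then pairwise more than $2\epsilon$ apart in total variation. By Lemma A.1(a), their pairwise KL divergences are $O(\epsilon^2)$. Fano's inequality gives $\Omega(d^2/\epsilon^2)$ samples. ∎

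### A.9 Proof of Theorem 4.4

Take the covariance to be $I$, and identify $\theta$ with the mean of $N_\theta$.

**Initialization.** Let $m$ be the mean of $p^*$. Let $\hat m$ be the average of $\lceil L^2d\rceil$ samples, and set $\hat N=N(\hat m,I)$. By Lemma A.1(b), $|m-\theta^*|^2\le2L$, and $|\hat m-m|\le1$ with probability at least $0.99$. The set $\mathcal K$ is now the ball of radius $2\sqrt L$ about $\hat m$, and it contains $\theta^*$. For $\theta\in\mathcal K$,
$$\mathrm{KL}(p^*\|N_\theta)\le\mathrm{KL}(p^*\|N^*)+\tfrac12|\theta-m|^2\le6L.$$

**The contrast.** Use $G=L^{47}G_0+L^{10}\sum_iR_{u_i}$, restricted to linear functions. On these functions $\|G_0\|\le2r$ and $\|R_u\|\le2/g$. So $\|G\|\le\sigma$, where now $\sigma=L^{70}(\sqrt d+1/\alpha)$.

Write $\Delta=b\cdot x$. If $\theta$ is far, Lemma 3.2 and (3) give $\mathbb E\,G(\Delta)\ge|b|^2$. If $\theta$ is close, Lemma 3.4(c) gives $|b_U|^2\lesssim\sum_i\mathcal B_{u_i}(\Delta,\Delta)$. Apply Lemma 3.3(b) to $\Delta-\mathbb E_p\Delta$, and then use Lemma 3.2:
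$$|b|^2\lesssim LJ+L^3\sqrt\eta\,|b|^2+L^2\sum_i\mathcal B_{u_i}(\Delta,\Delta).$$
Again $\mathbb E\,G(\Delta)\ge|b|^2$. Thus the conclusions of Lemma 4.1 hold with the new $\sigma$. The argument of A.7 applies, and its update is now a projected gradient step.

**Lower bound.** Compare the means $0$ and $K\epsilon e_1$ on the slab of A.8, or on $\mathbb R^d$ if $\alpha>1/4$. For small $\epsilon_0$, the slab has mass at least $\alpha$ under both. The log-ratio varies by $O(\epsilon\alpha)$ on it, so $\Omega(\alpha^{-2}/\epsilon^2)$ samples are needed. For the term $d/\epsilon^2$, take $S=\mathbb R^d$ and apply Fano's inequality to the means $(K\epsilon/\sqrt d)v$, where $v$ ranges over a Gilbert–Varshamov code in $\{\pm1\}^d$. ∎
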